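# A short proof of the efficiency of the empirical distribution for ergodic diffusion

Claude

*Autonomous unpublished manuscript*

We give a short proof of a result of Kutoyants (1997) on estimating, at one point, the stationary distribution function of a scalar ergodic diffusion with Lipschitz coefficients and unknown trend. When the limit variance is finite, the local minimax lower bound is obtained for general symmetric monotone losses by averaging the errors of tests between two simple hypotheses. The Hájek–Le Cam inequality is not used. We then prove that the empirical distribution function attains the bound under Kutoyants's moment, uniformity and continuity conditions, for losses of polynomial growth of order below that of the assumed moments.

*Keywords:* diffusion process; minimax bound; nonparametric estimation; Ziv–Zakai inequality.

## 1. Introduction

We study the estimation of $F(x)$, the stationary distribution function of an ergodic diffusion at a fixed point $x$, from one trajectory $\{X_t,\ 0\le t\le T\}$ as $T\to\infty$. Kutoyants (1997) found a local minimax bound for this problem (his Theorem 1) and gave conditions under which the empirical distribution function attains it (his Theorem 2). Analogous results had been obtained by Dvoretzky *et al.* (1956) for independent observations, and by Penev (1991) and Greenwood and Wefelmeyer (1995) for Markov chains. For diffusions, Negri (1998) later treated the supremum norm, and Kutoyants and Yoshida (2007) treated general moments.

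The difficult half of the result is the lower bound. Kutoyants (1997) and Kutoyants and Yoshida (2007) reduce it to the Hájek–Le Cam inequality (Ibragimov and Khasminskii 1981, Theorem 2.12.1). There is also an elementary route through the van Trees inequality (Gill and Levit 1995; Gassiat and Stoltz 2024), which Kutoyants and Negri (2002) followed for the integrated mean square error in the present model. Those arguments, however, concern quadratic risks.

Here we prove the bound directly, for the whole class of losses and with the exact constant. An estimator cannot be close to two separated values at once, so its error probabilities dominate those of a test. Integrating this inequality, first over the position of the two values and then over their distance, gives the theorem. No minimax theorem, posterior approximation or Anderson's lemma is needed. This is where the simplification lies. For the upper bound we retain Kutoyants's Itô representation, and we add a short comparison argument to handle the non-random initial value.

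The observed process solves

$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad 0\le t\le T, \tag{1}$$

where $W$ is a Wiener process and $\sigma$ is known, positive and globally Lipschitz. The unknown trend belongs to the class $\Theta$ of globally Lipschitz functions $S$ such that $\int_0^yS\sigma^{-2}\,dv\to-\infty$ as $|y|\to\infty$ and

$$G(S)=\int_{-\infty}^{\infty}\sigma(y)^{-2}\exp\left(2\int_0^y\frac{S(v)}{\sigma(v)^2}\,dv\right)dy<\infty .$$

For such $S$ the function

$$f(y)=G(S)^{-1}\sigma(y)^{-2}\exp\left(2\int_0^y\frac{S(v)}{\sigma(v)^2}\,dv\right) \tag{2}$$

is the stationary density, and $F$ denotes its distribution function. If $\xi$ has density $f$ and $\mathbf E|h(\xi)|<\infty$, then $T^{-1}\int_0^Th(X_t)\,dt\to\mathbf Eh(\xi)$ almost surely (Mandl 1968). The empirical distribution function (EDF) is

$$\hat F_T(x)=\frac1T\int_0^T\chi_{\{X_t<x\}}\,dt .$$

Apart from these ergodic properties we use only textbook stochastic calculus (Revuz and Yor 1999). Throughout, $\zeta$ is a standard normal variable and $\varphi$ is its density.

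## 2. Lower bound

Like Kutoyants (1997), we follow Stein (1956) in passing to a nearly least favourable one-parameter family, built from a compactly supported perturbation of the trend. To this family we apply the testing method of Ziv and Zakai (1969), in the averaged form due to Bellini and Tartara (1974) and Chazan *et al.* (1975). Tsang (2023) gives versions of the method for general losses, and Jeong *et al.* (2024) study its sharpness for quadratic loss in Gaussian noise. Tests were used to prove Fisher's variance bound already by Bahadur (1964). Everything we need from the method is proved below.

Fix $S\in\Theta$ and put

$$U_\delta=\Big\{H:\ \sup_y|H(y)|\le\delta,\ S+H\in\Theta\Big\}.$$

The symbols $\mathbf P_H$, $\mathbf E_H$, $f_H$ and $F_H$ refer to (1) with trend $S+H$. Under $\mathbf E_H$ the variable $\xi$ has density $f_H$. The index is omitted when $H=0$. Define

$$k_H(y)=\int_{-\infty}^y\{\chi_{\{v<x\}}-F_H(x)\}f_H(v)\,dv=F_H(y\wedge x)\{1-F_H(y\vee x)\},$$

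$$b_H=\frac{2k_H}{\sigma f_H},\qquad I_*(H)=\{\mathbf E_Hb_H(\xi)^2\}^{-1},\qquad I_*=I_*(0).$$

A *loss function* is an even function $\ell:\mathbb R\to[0,\infty)$ which is non-decreasing on $\mathbb R_+$ and satisfies $\ell(0)=\ell(0+)=0$. It has at most countably many discontinuities.

Both theorems use the classical central limit theorem for stochastic integrals, whose proof we recall.

**Lemma 1.** *Let $M_n=\int_0^{T_n}h_n(t)\,dW_t$ be Itô integrals such that $Q_n=\int_0^{T_n}h_n(t)^2\,dt$ converges in probability to a constant $V\in[0,\infty)$. Then $M_n\Rightarrow V^{1/2}\zeta$.*

**Proof.** By time change, $M_n=B_n(Q_n)$ for a Wiener process $B_n$, possibly on an enlarged probability space. Hence

$$\mathbf P\{|M_n-B_n(V)|>\varepsilon\}\le\mathbf P\{|Q_n-V|>\eta\}+\mathbf P\Big\{\sup_{t\ge0,\,|t-V|\le\eta}|B_n(t)-B_n(V)|>\varepsilon\Big\}.$$

The last term does not depend on $n$ and tends to zero with $\eta$. □

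**Theorem 1.** *Let $S\in\Theta$ and $I_*>0$. For every loss function $\ell$ and every $\delta>0$,*

$$\liminf_{T\to\infty}\ \inf_{\bar F_T}\ \sup_{H\in U_\delta}\mathbf E_H\,\ell\big[T^{1/2}\{\bar F_T(x)-F_H(x)\}\big]\ \ge\ \mathbf E\,\ell(\zeta I_*^{-1/2}), \tag{3}$$

*where the infimum is over all estimators.*

Letting $\delta\to0$ gives Theorem 1 of Kutoyants (1997). His growth condition on $\ell$ and his assumption $\sup_{U_\delta}G(S+H)<\infty$ are not needed.

**Proof.** Let $T$ run through an arbitrary sequence tending to infinity, and let $\bar F_T(x)$ be arbitrary estimators. Fix $a>0$ and $0<c<I_*^{-1/2}$.

*The family.* The norm of $b$ in $L^2(f\,dy)$ is $I_*^{-1/2}$. Smooth functions with compact support are dense in this space, so one of them, $\psi$, satisfies

$$\mathbf E\psi(\xi)^2=1,\qquad m:=\mathbf E\psi(\xi)b(\xi)>c .$$

For $|u|\le a$ put $H_u=-uT^{-1/2}\sigma\psi$, and abbreviate the index $H_u$ to $u$. The function $\sigma\psi$ is bounded and Lipschitz, and $\Psi(y)=2\int_y^\infty\psi\sigma^{-1}\,dv$ is bounded. Thus all the $H_u$ lie in $U_\delta$ for large $T$, and by (2) the density $f_u$ is proportional to $f\exp(uT^{-1/2}\Psi)$. Expanding the exponential and integrating by parts, with $k(\pm\infty)=0$, we get

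$$T^{1/2}\{F_u(x)-F(x)\}\to u\,\mathbf E\big[\{\chi_{\{\xi<x\}}-F(x)\}\Psi(\xi)\big]=u\int\Psi\,dk=u\int\frac{2k\psi}{\sigma}\,dy=um. \tag{4}$$

Since $\psi$ is bounded, Girsanov's formula gives the density of $\mathbf P_u$ with respect to $\mathbf P$ as

$$L_u=\exp\Big(u\Delta_T-\frac{u^2}2J_T\Big),\qquad \Delta_T=-\frac1{T^{1/2}}\int_0^T\psi(X_t)\,dW_t,\qquad J_T=\frac1T\int_0^T\psi(X_t)^2\,dt .$$

By the law of large numbers and Lemma 1, $(\Delta_T,J_T)\Rightarrow(\zeta,1)$ under $\mathbf P$.

*Two hypotheses.* Write $e_u=T^{1/2}\{\bar F_T(x)-F_u(x)\}$. Fix $0<r<a$ and $|u|\le a-r$. The difference $e_{u-r}-e_{u+r}$ is not random, and by (4) it tends to $2mr>2cr$. For large $T$, therefore, every trajectory satisfies $e_{u-r}>cr$ or $e_{u+r}<-cr$. Consequently

$$
\begin{aligned}
\liminf_{T\to\infty}\big[\mathbf P_{u-r}\{e_{u-r}>cr\}+\mathbf P_{u+r}\{e_{u+r}<-cr\}\big]
&\ge\liminf_{T\to\infty}\mathbf E(L_{u-r}\wedge L_{u+r})\\
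&\ge\int\varphi(z-u+r)\wedge\varphi(z-u-r)\,dz\\
&=\mathbf P\{|\zeta|>r\}.
\end{aligned}\tag{5}
$$

The second inequality is Fatou's lemma for convergence in law, together with the identity $e^{uz-u^2/2}\varphi(z)=\varphi(z-u)$.

*Averaging.* Both $L_u$ and $e_u$ are continuous in $u$, so the probabilities above are measurable in $(u,r)$. Integrate (5) over $|u|\le a-r$, apply Fatou's lemma, and shift the variable in each of the two terms. This gives

$$\liminf_{T\to\infty}\frac1{2a}\int_{-a}^a\mathbf P_u\{|e_u|>cr\}\,du\ge\Big(1-\frac ra\Big)\mathbf P\{|\zeta|>r\}. \tag{6}$$

Let $\mu$ be the Stieltjes measure on $(0,\infty)$ of the function $r\mapsto\ell(cr)$. Then $\ell(cz)\ge\int\chi_{\{|z|>r\}}\,\mu(dr)$, with equality outside a countable set of $z$. A supremum dominates an average, so (6) and Fatou's lemma yield

$$
\begin{aligned}
\liminf_{T\to\infty}\sup_{|u|\le a}\mathbf E_u\ell(e_u)
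&\ge\liminf_{T\to\infty}\int_{(0,a)}\frac1{2a}\int_{-a}^a\mathbf P_u\{|e_u|>cr\}\,du\,\mu(dr)\\
&\ge\int_{(0,a)}\Big(1-\frac ra\Big)\mathbf P\{|\zeta|>r\}\,\mu(dr).
\end{aligned}
$$

The last integral is thus a lower bound for the left-hand side of (3). As $a\to\infty$ it increases to $\mathbf E\ell(c\zeta)$. As $c\uparrow I_*^{-1/2}$ this in turn increases to $\mathbf E\ell(\zeta I_*^{-1/2})$, because $\zeta$ has no atoms. □

Efficiency is understood as equality in this bound.

**Definition.** Let $S\in\Theta$ and $I_*>0$. An estimator $F_T^*(x)$ is *locally asymptotically minimax* (LAM) at $x$ for the loss function $\ell$ if

$$\lim_{\delta\to0}\lim_{T\to\infty}\sup_{H\in U_\delta}\mathbf E_H\,\ell\big[T^{1/2}\{F_T^*(x)-F_H(x)\}\big]=\mathbf E\,\ell(\zeta I_*^{-1/2}).$$

## 3. Empirical distribution function

The moment conditions below concern the stationary law, whereas the observed process starts from $x_0$. We pass from one to the other by the usual monotone coupling. For the trend $S+H$, let $Y$ be the stationary solution driven by the same Wiener process as $X$, with $Y_0$ independent of $W$ and of density $f_H$.

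Let $\Theta_*$ be the set of $S\in\Theta$ for which $\sup_{H\in U_\delta}G(S+H)<\infty$ for some $\delta>0$.

**Lemma 2.** *Let $S\in\Theta_*$, with $\delta$ as above. There is $\rho>0$ such that*

$$\mathbf E_H|\Phi(X)|^q\le\rho^{-1}\,\mathbf E_H|\Phi(Y)|^q$$

*for all $H\in U_\delta$, $T>0$, $q>0$ and all measurable functionals $\Phi$ on $\mathcal C[0,T]$ which are monotone for the pointwise order.*

**Proof.** By (2) and the bound on $G(S+H)$, the densities $f_H$ are bounded away from zero on $[x_0-1,x_0+1]$, uniformly in $H\in U_\delta$. Hence the events $\{Y_0\ge x_0\}$ and $\{Y_0\le x_0\}$ have probabilities at least some $\rho>0$. Both events are independent of $X$.

By pathwise uniqueness, $X$ and $Y$ coincide once they have met. So $Y\ge X$ on the first event and $Y\le X$ on the second. Changing the sign of $\Phi$ if necessary, we may take it to be non-decreasing. Then

$$\rho\,\mathbf E_H\{\Phi(X)^+\}^q\le\mathbf E_H\big[\{\Phi(X)^+\}^q\chi_{\{Y_0\ge x_0\}}\big]\le\mathbf E_H\{\Phi(Y)^+\}^q .$$

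The second event gives the same inequality for the negative parts, and we add the two. □

For each $H$ choose a primitive $g_H$ of $b_H/\sigma$. The condition of Kutoyants (1997) is as follows.

**(C₁)** For some $\delta>0$ and $p_*>2$,

$$\sup_{H\in U_\delta}\mathbf E_H|g_H(\xi)|^{p_*}<\infty,\qquad \sup_{H\in U_\delta}\mathbf E_Hb_H(\xi)^{p_*}<\infty,$$

and for every $\varepsilon>0$,

$$\lim_{T\to\infty}\sup_{H\in U_\delta}\mathbf P_H\left\{\left|\frac1T\int_0^Tb_H(X_t)^2\,dt-I_*(H)^{-1}\right|>\varepsilon\right\}=0 .$$

Two misprints of the 1997 paper are corrected here: an extra factor $f_H(x)^2$ in $I_*(H)$, and a missing factor 4 in the law of large numbers. Our normalization agrees with Kutoyants and Yoshida (2007, Theorem 2). Any choice of primitives is allowed, which covers the choices made in both papers. Note that (C₁) implies $I_*>0$.

**Theorem 2.** *Let $S\in\Theta_*$, let (C₁) hold, and let $I_*(H)$ be continuous at $H=0$ in the uniform norm. Then the EDF is LAM at $x$ for every loss function satisfying $\ell(z)\le C(1+|z|^p)$ with $0<p<p_*$. In particular, it is LAM for $\ell(z)=|z|^p$.*

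**Proof.** Take any $\delta$ small enough for (C₁) and Lemma 2. By (2), $(\sigma^2f_H)'=2(S+H)f_H$. Also $\sigma^2f_Hg_H'=2k_H$. Hence, at every $y\ne x$,

$$\tfrac12\sigma^2g_H''+(S+H)g_H'=\frac{(\sigma^2f_Hg_H')'}{2f_H}=\frac{k_H'}{f_H}=\chi_{\{y<x\}}-F_H(x).$$

The derivative $g_H'$ is locally Lipschitz, so Itô's formula applies to $g_H$ (Revuz and Yor 1999, Section VI.1). It represents the normed error of the EDF as

$$Z_T(X):=\frac1{T^{1/2}}\int_0^T\{\chi_{\{X_t<x\}}-F_H(x)\}\,dt=\frac{g_H(X_T)-g_H(X_0)}{T^{1/2}}-\frac1{T^{1/2}}\int_0^Tb_H(X_t)\,dW_t . \tag{7}$$

The same identity holds for $Y$. By the Burkholder–Davis–Gundy and Jensen inequalities and stationarity,

$$\mathbf E_H\left|\frac1{T^{1/2}}\int_0^Tb_H(Y_t)\,dW_t\right|^{p_*}\le C_{p_*}\mathbf E_H\left(\frac1T\int_0^Tb_H(Y_t)^2\,dt\right)^{p_*/2}\le C_{p_*}\mathbf E_Hb_H(\xi)^{p_*}.$$

Thus $g_H(Y_0)$, $g_H(Y_T)$ and $Z_T(Y)$ are bounded in $L^{p_*}$, uniformly in $T\ge1$ and $H\in U_\delta$. The first two are non-decreasing functionals of the path, since $g_H'>0$, and the third is non-increasing. Lemma 2 therefore gives

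$$\sup_{T\ge1}\sup_{H\in U_\delta}\mathbf E_H\big\{|g_H(X_0)|^{p_*}+|g_H(X_T)|^{p_*}+|Z_T(X)|^{p_*}\big\}<\infty. \tag{8}$$

We claim that

$$\lim_{T\to\infty}\sup_{H\in U_\delta}\big|\mathbf E_H\ell\{Z_T(X)\}-\mathbf E\ell\{\zeta I_*(H)^{-1/2}\}\big|=0. \tag{9}$$

The variances $I_*(H)^{-1}$ are bounded by (C₁). It is therefore enough to consider sequences $T_n\to\infty$ and $H_n\in U_\delta$ along which $I_*(H_n)^{-1}$ has a finite limit $V$. Along such a sequence the first term on the right of (7) tends to zero in probability, by (8). The second converges in law to $V^{1/2}\zeta$, by (C₁) and Lemma 1.

So $Z_{T_n}(X)$ and $\zeta I_*(H_n)^{-1/2}$ both converge in law to $V^{1/2}\zeta$, and both sequences are bounded in $L^{p_*}$. The loss has growth of order $p<p_*$ and is almost surely continuous at $V^{1/2}\zeta$, also when $V=0$. Both expectations in (9) therefore tend to $\mathbf E\ell(V^{1/2}\zeta)$, which proves the claim.

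By (9), the maximal risk over $U_\delta$ converges to $\sup_{H\in U_\delta}\mathbf E\ell\{\zeta I_*(H)^{-1/2}\}$. As $\delta\to0$ this tends to $\mathbf E\ell(\zeta I_*^{-1/2})$, by the continuity of $I_*(H)$ and dominated convergence. □

**Remark.** For a single trend $S\in\Theta$, asymptotic normality of the EDF requires only $I_*>0$. The coupling in Lemma 2, with $H=0$ and $\rho=F(x_0)\wedge\{1-F(x_0)\}$, gives $\mathbf P\{|X_T|>N\}\le\rho^{-1}\mathbf P\{|\xi|>N\}$ for all $N>0$. The first term on the right of (7) is then negligible, and the law of large numbers and Lemma 1 give $Z_T(X)\Rightarrow\mathcal N(0,I_*^{-1})$. Thus Mandl's central limit theorem and the variance calculation in the Appendix of Kutoyants (1997) can be dispensed with.

## 4. Concluding remarks

Bounds based on a single pair of hypotheses usually lose a constant factor. The Gaussian shift model explains why the averaged bound does not. For every $u$ and $r$, the test between the means $u-r$ and $u+r$ with the least sum of errors compares the observation with $u$. One estimator, the observation itself, thus induces all the optimal tests at once. The only loss in (6) is the boundary factor $1-r/a$, which disappears as $a\to\infty$.

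The argument uses the order of the real line in (5), so it concerns a real-valued target such as $F(x)$. It does not by itself give the supremum-norm bound of Negri (1998).
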